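# The Efficiency Bound for the Local Average Treatment Effect with Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With clustered data, the local average treatment effect (LATE) is usually estimated by two-stage least squares, either without cluster indicators (2SLS) or with them (2SFE). Zhao, Ding and Li (2026) ranked these two procedures under a linear instrumental variable (IV) model. We determine the best precision available to any estimator in their framework of homogeneous clusters, without the linear model. The dependence among IVs and among outcomes is unknown and may differ from cluster to cluster. We derive the exact local asymptotic minimax risk and attain it with an augmented 2SLS, under no smoothness or support conditions. Under the linear model, the variances of 2SLS and 2SFE lie on two tangents to one concave curve, and the bound can fall below both, and below that of random-effects IV, by an arbitrarily large factor. Under two-stage sampling with heterogeneous effects, we find the exact worst-case efficiency of each procedure.

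**Keywords:** Causal inference, Fixed effects, Instrumental variable, Local asymptotic minimaxity.

## 1 Introduction

Instrumental variable (IV) studies often collect units in clusters, such as families, schools or villages, and the analyst must decide how to use cluster membership. The *canonical two-stage least squares* (2SLS) uses it only in the standard error. *Two-stage least squares with fixed effects* (2SFE) uses it in the point estimate too.

Zhao, Ding and Li (2026), henceforth ZDL, studied this choice in the local average treatment effect (LATE) framework (Imbens and Angrist, 1994). Their homogeneous clusters are independent and share one unit-level marginal law, but are otherwise unrestricted. Their Theorem 1 adds a linear IV model, with constant complier effects, cluster-effect variance $\sigma_\alpha^2$ and error variance $\sigma_\epsilon^2$, and gives the asymptotic variances
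$$
V_{\rm 2sls}=\frac{\sigma_\epsilon^2+c\,\sigma_\alpha^2}{\sigma_Z^2\pi_{\rm c}^2},\qquad V_{\rm 2sfe}=\frac{\sigma_\epsilon^2}{\kappa\,\sigma_Z^2\pi_{\rm c}^2}. \tag{1}
$$
Here $\sigma_Z^2$ is the variance of the IV, $\pi_{\rm c}$ is the complier proportion, and $(\kappa,c)$ depend on how the IV is assigned. This ranks two estimators within one outcome model. It leaves open whether either is efficient, and what happens outside that model. We answer these questions in three steps.

First, we construct an augmented 2SLS that is asymptotically at least as precise as both procedures, with no outcome model (Proposition 1).

Second, we find the exact local asymptotic minimax risk over all estimators, and show that the augmented 2SLS attains it (Theorem 1). This is the main result.

Third, we quantify what the two standard procedures lose.

1. Under the linear IV model, both are strictly inefficient whenever $0<\kappa<1$ and $\sigma_\alpha^2>0$. Under two-stage sampling, we obtain a spectral formula and sharp limits for the bound (Theorem 2).
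2. Under two-stage sampling with arbitrary treatment effects, we extend (1) and compute the worst-case loss. It is an explicit design constant for 2SFE and is unbounded for 2SLS (Theorem 3).

Several lines of work are close to ours. Random-effects IV combines within- and between-cluster variation linearly (Baltagi, 1981; Balestra and Varadharajan-Krishnakumar, 1987). Chamberlain (1987) and Im et al. (1999) study efficiency under moment restrictions, and Qian and Schmidt (1999) gain precision from auxiliary moments. Park and Kang (2021) use the outcomes of cluster-mates to improve estimators of average treatment effects.

The additive form of our bound, and its attainment by a least squares correction, follow work on i.i.d. data with known, equal or separately sampled marginals (Bickel, Ritov and Wellner, 1991; Peng and Schick, 2005; Berrett, 2024). Those lower bounds do not apply here, because the LATE model restricts more than marginals. It imposes exclusion, monotonicity, and joint independence of the IVs and potential outcomes of a cluster. The main new step is to show that these restrictions carry no further usable information.

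**Notation.** We write $\rightsquigarrow$ for convergence in distribution, $\xi$ for a standard normal variable, and $\mu(f)=\int f\,d\mu$. The space $L_0^2(\mu)$ consists of the mean-zero functions in $L^2(\mu)$. The matrices $I$ and $J$ are the identity and the matrix of ones.

## 2 An augmented 2SLS for clustered data

### 2.1 Clustered data with endogenous treatment

There are $G$ clusters with fixed sizes $n_1,\dots,n_G$ summing to $N$. Cluster $g$ consists of the units $\mathcal I_g=\{gj:1\le j\le n_g\}$, and a subscript $[g]$ stacks a variable over these units. Unit $i$ has a binary IV $Z_i$, a binary treatment $D_i$ and a real outcome $Y_i$. Put $O_i=(D_i,Y_i)\in\mathcal O=\{0,1\}\times\mathbb R$. Let $\bar Z$ and $\bar Z_g$ be the overall and cluster means of the IV.

A *pattern* is a binary vector $z$ of any length $n=n(z)$, and $\bar z$ is its mean. A *position* is a pair $(z,j)$ with $j\le n$, and its *arm* is $z_j$. Unit $gj$ occupies position $(Z_{[g]},j)$.

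### 2.2 The estimator

Let $\hat\tau_{\rm 2sls}$ and $r_i$ be the slope and residuals from the IV regression of $Y_i$ on $(1,D_i)$ with instruments $(1,Z_i)$. Its estimated cluster scores are
$$
\hat R_g=S_{ZD}^{-1}\sum_{i\in\mathcal I_g}(Z_i-\bar Z)r_i,\qquad S_{ZD}=N^{-1}\sum_i(Z_i-\bar Z)D_i .
$$
With homogeneous clusters, the law of $O_i$ is the same at all positions in an arm. Within-arm covariances between functions of position and functions of $O_i$ therefore estimate zero, and can serve as control variates.

**Definition 1 (Dictionary).** A dictionary is a sequence of triples $(t_k,w_k,b_k)$. Here $t_k\in\{0,1\}$, $w_k$ is a function of position with $|w_k|\le1$, and $b_k$ is continuous on $\mathcal O$ with $|b_k(d,y)|\le1+|y|$. The first four triples are $(t,\bar z,d)$ and $(t,\bar z,y)$ for $t=0,1$. The dictionary is *complete* if it contains $(z_j,1_{(z,j)},b)$ for every position $(z,j)$ and every $b$ in
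$$
\mathcal B=\{d,\,y\}\cup\{1_{\{d=d'\}}\cos(ry),\ 1_{\{d=d'\}}\sin(ry):d'\in\{0,1\},\ r\in\mathbb Q\}.
$$

**Definition 2 (Augmented 2SLS).** Fix $K\ge4$ and $\lambda>0$. Let $w_{ki}$ be the value of $w_k$ at the position of unit $i$, and let $b_{ki}=b_k(O_i)$. Let $\hat w_k$ and $\hat b_k$ be their means over the units with $Z_i=t_k$. Define $\hat X_g\in\mathbb R^K$ and $\hat\gamma$ by
$$
\hat X_{gk}=\sum_{i\in\mathcal I_g:\,Z_i=t_k}(w_{ki}-\hat w_k)(b_{ki}-\hat b_k),\qquad
\hat\gamma=\arg\min_\gamma\Big\{\frac1N\sum_g(\hat R_g-\gamma^\top\hat X_g)^2+\lambda\|\gamma\|^2\Big\}.
$$
The estimator and its cluster-robust standard error are given by
$$
\hat\tau_{\rm aug}=\hat\tau_{\rm 2sls}-\frac1N\sum_g\hat\gamma^\top\hat X_g,\qquad
\widehat{\rm se}_{\rm aug}^2=\frac1{N^2}\sum_g(\hat R_g-\hat\gamma^\top\hat X_g)^2 .
$$
Both are set to zero if $S_{ZD}=0$.

### 2.3 Assumptions under the LATE framework

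Let $D_i(t)$ and $Y_i(d)$ be the potential treatments and outcomes. This notation incorporates the exclusion restriction. Put $O_i(t)=(D_i(t),Y_i(D_i(t)))$ and $W_i=(O_i(0),O_i(1))$, so that $O_i=O_i(Z_i)$. Let $U_i=(D_i(0),D_i(1))$ be the compliance type, with $U_i=(0,1)$ for compliers. The first three assumptions are those of ZDL, without covariates.

**Assumption 1 (Cluster sampling).** The vectors $(Z_{[g]},W_{[g]})$ are mutually independent across $g$.

**Assumption 2 (IV assumptions).** $Z_{[g]}$ is independent of $W_{[g]}$, and $D_i(1)\ge D_i(0)$. Moreover, $e=\mathbb P(Z_i=1)\in(0,1)$ and $\pi_{\rm c}=\mathbb P\{U_i=(0,1)\}>0$.

**Assumption 3 (Homogeneous clusters).** The pairs $(Z_i,W_i)$ are identically distributed.

We call a joint law satisfying Assumptions 1–3 a *population*, and the law of $Z_{[g]}$ the *design* of cluster $g$. The population may change with $N$, subject to the following condition. Its first sentence is Assumption 5 of ZDL.

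**Assumption 4.** As $N\to\infty$, $\zeta_N=\max_gn_g/\sqrt N\to0$ and $\sum_gn_g^2=O(N)$. In addition, $e$ is fixed, $\inf_N\pi_{\rm c}>0$, and $\sup_N\mathbb E(Y_i^4)<\infty$.

Let $\mu_t$ be the law of $O_i(t)$, and put $e_1=e$, $e_0=1-e$ and $\sigma_Z^2=e_0e_1$. The LATE is
$$
\tau_{\rm c}=\mathbb E\{Y_i(1)-Y_i(0)\mid U_i=(0,1)\}=\frac{\mu_1(y)-\mu_0(y)}{\mu_1(d)-\mu_0(d)} . \tag{2}
$$
Hence $y-\tau_{\rm c}d$ has the same mean $\mu_A$ under $\mu_0$ and $\mu_1$. Define
$$
A(d,y)=y-\tau_{\rm c}d-\mu_A,\qquad \psi_1=A/\pi_{\rm c},\qquad\psi_0=-A/\pi_{\rm c},
$$
and write $A_i=A(O_i)$ and $A_i(t)=A(O_i(t))$.

## 3 Theory under homogeneous clusters

### 3.1 Validity of Wald-type inference

Let $\kappa_N=(N\sigma_Z^2)^{-1}\sum_gn_g\mathbb E\{\bar Z_g(1-\bar Z_g)\}$, and define
$$
R_g=\sum_{i\in\mathcal I_g}\frac{(Z_i-e)A_i}{\sigma_Z^2\pi_{\rm c}},\qquad R_g^{\rm fe}=\sum_{i\in\mathcal I_g}\frac{(Z_i-\bar Z_g)A_i}{\kappa_N\sigma_Z^2\pi_{\rm c}} . \tag{3}
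$$
The asymptotic variances in Proposition 1 of ZDL are $V_{{\rm 2sls},N}=N^{-1}\sum_g\operatorname{var}(R_g)$ and $V_{{\rm 2sfe},N}=N^{-1}\sum_g\operatorname{var}(R_g^{\rm fe})$. We choose nonrandom tuning parameters with
$$
\lambda\to0,\qquad (K/\lambda)^{3/2}\zeta_N\to0 . \tag{4}
$$
One such choice is $K=4+\lfloor\zeta_N^{-1/4}\rfloor$ and $\lambda=1/K$.

**Proposition 1.** Under Assumptions 1–4 and (4), for any dictionary there is a bounded nonrandom sequence $V_{{\rm aug},N}$ with the following properties.

(i) $N\widehat{\rm se}_{\rm aug}^2=V_{{\rm aug},N}+o_{\mathbb P}(1)$, and $\sqrt N(\hat\tau_{\rm aug}-\tau_{\rm c})\rightsquigarrow\mathcal N(0,V)$ along any subsequence on which $V_{{\rm aug},N}\to V$. In particular, $(\hat\tau_{\rm aug}-\tau_{\rm c})/\widehat{\rm se}_{\rm aug}\rightsquigarrow\mathcal N(0,1)$ if $\liminf V_{{\rm aug},N}>0$.

(ii) $V_{{\rm aug},N}\le V_{{\rm 2sls},N}$. If $\inf_N\kappa_N>0$, then also $V_{{\rm aug},N}\le V_{{\rm 2sfe},N}+O(\lambda)$.

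### 3.2 The efficiency bound

Clusters need not share a joint law, so we state the bound in terms of the *pooled law*
$$
P_N(z,\cdot)=N^{-1}\sum_g\mathbb P(Z_{[g]}=z,\ O_{[g]}\in\cdot).
$$
Write $P_N\to P$ if $P_N(z,\cdot)\to P(z,\cdot)$ weakly for every pattern $z$. Under Assumptions 1–4, every subsequence has a convergent further subsequence (Lemma S1). Assuming convergence therefore loses no generality.

For a pooled law or limit $P$, let $p(z)$ be the mass of $P(z,\cdot)$, and let $\mathbb E_z$ denote expectation under $P(z,\cdot)/p(z)$. The $j$th marginal of this law is $\mu_{z_j}$, so $P$ determines $\tau_{\rm c}$ and $\psi_t$. Let $\mathcal A_t$ be the set of positions in arm $t$ with $p(z)>0$. Then $\sum_{(z,j)\in\mathcal A_t}p(z)=e_t$.

**Definition 3 (Efficiency bound).** A family $f=(f_{zj})$, with $f_{zj}\in L_0^2(\mu_{z_j})$ and uniformly bounded norms, is *admissible* if
$$
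\sum_{(z,j)\in\mathcal A_t}p(z)f_{zj}=\psi_t\qquad(t=0,1). \tag{5}
$$
With $\varphi_f(z,o)=\sum_jf_{zj}(o_j)$ and $\|\varphi\|_P^2=\sum_zp(z)\mathbb E_z(\varphi^2)$, define
$$
V^*=V^*(P)=\inf\{\|\varphi_f\|_P^2: f\text{ admissible}\}.
$$

Both scores in (3) have the form $\varphi_f$, with each $f_{zj}$ a multiple of $A$. The bound allows a different nonlinear function of treatment and outcome at each position.

Let $\mathcal P_N(\varepsilon)$ be the set of populations with the given cluster sizes and the given $e$ such that

- the pooled law is within $\varepsilon$ of $P$ in total variation norm, and
- $\mathbb E(Y_i^4)$ exceeds its value $\sum_te_t\mu_t(y^4)$ under $P$ by at most one.

A *loss* is a bounded, continuous, nondecreasing function $\ell$ of $|x|$ with $\ell(0)=0$. For an estimator $\tilde\tau$, put
$$
\mathcal R_N(\tilde\tau,\varepsilon)=\sup_{\mathcal P_N(\varepsilon)}\mathbb E\,\ell\{\sqrt N(\tilde\tau-\tau_{\rm c})\},
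$$
where $\tau_{\rm c}$ is the LATE of the population generating the data.

**Theorem 1.** Suppose that Assumptions 1–4 hold and $P_N\to P$. Let $\ell$ be any loss.

(i) For every sequence of estimators $\tilde\tau$ and every $\varepsilon>0$,
$$
\liminf_{N\to\infty}\mathcal R_N(\tilde\tau,\varepsilon)\ge\mathbb E\,\ell(\sqrt{V^*}\,\xi).
$$

(ii) If the dictionary is complete, $K\to\infty$ and (4) holds, then $\limsup V_{{\rm aug},N}\le V^*$ and
$$
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\hat\tau_{\rm aug},\varepsilon)=\mathbb E\,\ell(\sqrt{V^*}\,\xi).
$$

By truncating the loss, part (i) also covers squared error. The theorem allows discrete or continuous outcomes, one-sided noncompliance, degenerate within-cluster dependence, and any designs.

It is not obvious that additive scores should suffice. Take clusters of three compliers with zero treatment effects and i.i.d. Bernoulli$(1/2)$ IVs. Let two outcomes be independent random signs, and let the third be their product. The outcomes are pairwise independent, so Lemma S2 gives $V^*=V_{\rm 2sls}=4$. Now let $M_i$ be the sign of the product of the other two outcomes in the cluster. The statistic
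$$
4N^{-1}\sum_i(Z_i-1/2)(Y_i-M_i)
$$
is unbiased for the numerator of (2) under this design, whatever the outcome law. In the example it has zero variance.

The bound nevertheless equals 4, because Assumptions 1–3 let the design and the outcome dependence vary together across clusters. The proof of part (i) uses a small fraction of such clusters to rule out any gain from nonadditive statistics.

## 4 Efficiency comparison

In this section $P$ is either $P_N$ or a limit. We write $V_{\rm 2sls}$ and $V_{\rm 2sfe}$ for the squared $P$-norms of the scores in (3). For a function $u$ of the pattern, let $\langle u\rangle=\sum_zn\,p(z)u(z)$ be its average over units. The design constants in (1) are
$$
\kappa=\langle\bar z(1-\bar z)\rangle/\sigma_Z^2,\qquad c=\langle n(\bar z-e)^2\rangle/\sigma_Z^2,
$$
and $\langle(\bar z-e)^2\rangle=(1-\kappa)\sigma_Z^2$. The mean cluster size is $\bar n=1/\langle1/n\rangle$.

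We assume $0<\kappa<1$ throughout the section. At $\kappa=0$, 2SFE is undefined, and at $\kappa=1$ the two scores coincide.

The next two assumptions describe points at which we evaluate the bound. The estimator does not use them. Assumption 5 follows from the linear IV model in Assumption 6 of ZDL.

**Assumption 5 (Linear IV model).** Every complier has treatment effect $\tau_{\rm c}$, so that $A_i(0)=A_i(1)=A_i$. Moreover, $\operatorname{cov}(A_{[g]})=\sigma_\epsilon^2I+\sigma_\alpha^2J$ for fixed constants $\sigma_\epsilon^2>0$ and $\sigma_\alpha^2\ge0$.

**Assumption 6 (Two-stage sampling).** Each cluster draws a random law $F$ from one fixed distribution, and its $W_i$ are i.i.d. from $F$ given $F$.

### 4.1 Results under the linear IV model

Let $\sigma^2=\sigma_\alpha^2+\sigma_\epsilon^2$, $\rho=\sigma_\alpha^2/\sigma^2$ and $V_0=\sigma^2/(\sigma_Z^2\pi_{\rm c}^2)$. Define $h(1)=0$ and
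$$
h(x)=\left\{\frac{\kappa}{1-x}+\frac1{\sigma_Z^2}\left\langle\frac{(\bar z-e)^2}{1+(n-1)x}\right\rangle\right\}^{-1}\qquad(0\le x<1).
$$

Under Assumption 6, let units 1 and 2 be cluster-mates. Define an operator $T$ on mean-zero square-integrable functions of $A_1$ by
$$
(Tb)(A_1)=\mathbb E\{b(A_2)\mid A_1\}.
$$
Conditioning on $F$ shows that $T$ is self-adjoint with spectrum in $[0,1]$. Let $\nu$ be its spectral measure at the unit vector $A/\sigma$. This is a probability measure with mean $\rho$. If $T$ has an eigenbasis, $\nu$ gives each eigenvalue the share of $\operatorname{var}(A)$ carried by its eigenspace.

**Theorem 2.** Suppose that Assumptions 1–5 hold.

(i) The function $h$ is strictly concave. The variances
$$
V_{\rm 2sls}=V_0\{1+(c-1)\rho\},\qquad V_{\rm 2sfe}=V_0(1-\rho)/\kappa
$$
are the tangents to $V_0h$ at 0 and at 1, evaluated at $\rho$. Moreover,
$$
V^*\le V_0h(\rho)\le\min(V_{\rm 2sls},V_{\rm 2sfe}),
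$$
and the second inequality is strict if $\sigma_\alpha^2>0$.

(ii) If Assumption 6 also holds, then
$$
V^*\le V_0\int h\,d\nu,
$$
with equality if $U_1$ and $A_2$ are independent given $A_1$. The right side is strictly below $V_0h(\rho)$ unless $\mathbb E(A_2\mid A_1)=\rho A_1$.

(iii) If Assumption 6 also holds, then $\kappa V_{\rm 2sfe}\le V^*\le V_0h(\rho)$. For any designs and any $(\pi_{\rm c},\sigma_\alpha^2,\sigma_\epsilon^2)$, each endpoint is attained by some outcome law.

The quantity $V_0h(\rho)$ is the classical variance of random-effects IV. Part (ii) improves on it by applying random-effects weights separately to each spectral component of the residual.

To see the size of the gains, take equal cluster sizes and the threshold $\sigma_\alpha^2/\sigma_\epsilon^2=1/(\kappa n)$, at which the two variances in (1) have a common value $V$. Part (iii) then gives the sharp inequalities
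$$
\kappa V\le V^*\le\frac{1+\kappa}2\,V .
$$
For pairs with independent IVs, $\kappa=1/2$, so the variance falls by between 25% and 50%. As $\kappa\to0$, the lower endpoint beats 2SLS, 2SFE and random-effects IV by an unbounded factor.

### 4.2 Results under heterogeneous treatment effects

We now drop Assumption 5. Under Assumption 6, let $a_t=\mathbb E\{A_i(t)\mid F\}$ and
$$
v_t=\mathbb E[\operatorname{var}\{A_i(t)\mid F\}],\qquad\sigma_\alpha^2=\operatorname{var}(e_0a_1+e_1a_0),\qquad\sigma_\Delta^2=\operatorname{var}(a_1-a_0).
$$
The last quantity measures how the complier effect varies across clusters. Define the design constants
$$
k_1=\frac{e_1\langle\bar z(1-\bar z)^2\rangle}{(\kappa\sigma_Z^2)^2},\qquad k_0=\frac{e_0\langle\bar z^2(1-\bar z)\rangle}{(\kappa\sigma_Z^2)^2},\qquad k_\Delta=\frac{\langle n\bar z^2(1-\bar z)^2\rangle}{\bar n(\kappa\sigma_Z^2)^2}.
$$

**Theorem 3.** Under Assumptions 1–4 and 6,
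$$
\begin{aligned}
\pi_{\rm c}^2V_{\rm 2sls}&=v_1/e_1+v_0/e_0+\langle n\rangle\sigma_\Delta^2+c\,\sigma_\alpha^2/\sigma_Z^2,\\
\pi_{\rm c}^2V_{\rm 2sfe}&=k_1v_1/e_1+k_0v_0/e_0+k_\Delta\bar n\sigma_\Delta^2,\\
\pi_{\rm c}^2V^*&\ge v_1/e_1+v_0/e_0+\bar n\sigma_\Delta^2 .
\end{aligned} \tag{6}
$$
With the sizes and designs fixed, and suprema taken over all laws of $F$ with $V^*>0$,
$$
\sup\frac{V_{\rm 2sfe}}{V^*}=\max(k_0,k_1,k_\Delta),\qquad\sup\frac{V_{\rm 2sls}}{V^*}=\infty .
$$

Setting $v_0=v_1=\sigma_\epsilon^2$ and $\sigma_\Delta^2=0$ recovers (1). For clusters of size $n\ge2$ with i.i.d. Bernoulli$(1/2)$ IVs, we have $k_0=k_1=n/(n-1)$ and $k_\Delta=1+2/\{n(n-1)\}$. The worst-case efficiency of 2SFE relative to the bound is then exactly $1-1/n$.

The proof of Proposition 1 shows that $V_{{\rm aug},N}\ge V^*(P_N)$. By (6), the nondegeneracy condition for Wald-type inference therefore holds under two-stage sampling whenever $v_0+v_1+\sigma_\Delta^2>0$.

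## 5 Discussion

Under homogeneous clusters, there is no need to choose between 2SLS and 2SFE on grounds of first-order efficiency. One ridge regression matches or improves on both, and with a complete dictionary it is locally minimax. Table 1 collects the comparisons.

**Table 1.** Comparison of the three procedures when $0<\kappa<1$.

| | Canonical 2SLS | 2SFE | Augmented 2SLS (complete dictionary) |
|---|---|---|---|
| Efficient at every $P$ | No | No | Yes |
| Efficient under Assumption 5 with $\sigma_\alpha^2>0$ | Never | Never | Always |
| Worst ratio of variance to $V^*$ under Assumption 6 | $\infty$ | $\max(k_0,k_1,k_\Delta)$ | 1 |

The results have three limits. They do not include covariates. They are asymptotic, and the number of positions grows exponentially with cluster size, so a short dictionary may be preferable in practice; Proposition 1 covers that case. Finally, they rely on Assumption 3. When marginal laws differ across clusters, the control variates need not be centered, and the argument of ZDL in favor of 2SFE continues to apply.

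# Supplementary Material

Section S1 gives further notation and Section S2 the lemmas. Sections S3 and S4 prove the results of Sections 3 and 4.

## S1 Notation

Exclusion and monotonicity say exactly that $W_i$ lies in the closed set
$$
\mathcal W=\{(o_0,o_1)\in\mathcal O^2:\ o_0=o_1,\ \text{or }d_0=0\text{ and }d_1=1\},\qquad o_t=(d_t,y_t).
$$
For a finite signed measure $Q$ on $\mathcal W^n$, let $Q^z$ be its image under the map that keeps component $z_j$ of unit $j$. For a function $q$ on $\{0,1\}^n$, put
$$
\operatorname{obs}(q,Q)(z,\cdot)=q(z)Q^z .
$$
If $q$ is a design and $Q$ is the law of $W_{[g]}$, this is the law of $(Z_{[g]},O_{[g]})$. "Marginals" of a measure on $\mathcal W^n$ or $\mathcal O^n$ are single-unit marginals unless stated otherwise. Let $G_n$ be the number of clusters of size $n$.

## S2 Lemmas

**Lemma S1.** Under Assumptions 1–4, every subsequence of $(P_N)$ has a convergent further subsequence. Each $P_N$, and each limit $P$, has the form
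$$
P(z,\cdot)=\sum_r\omega_{nr}\operatorname{obs}(q_{nr},Q_{nr})(z,\cdot)\qquad(z\in\{0,1\}^n). \tag{S1}
$$
The sum is finite and $\omega_{nr}\ge0$. Each $q_{nr}$ is a design with all means $e$, and all marginals of all the laws $Q_{nr}$ equal one law $m$ on $\mathcal W$. The weights $\omega_n=\sum_r\omega_{nr}$ satisfy $\sum_nn\omega_n=1$ and $\sum_nn^2\omega_n<\infty$.

If $P_N\to P$, then $G_n/N\to\omega_n$, and $\mu_t$, $\pi_{\rm c}$, $\tau_{\rm c}$ and $\mu_A$ converge to their values under $P$. The limit has $\pi_{\rm c}>0$ and finite fourth moments.

*Proof.* The laws on $\{0,1\}^n$ with all means $e$ form a polytope. Let $q_{nr}$ be its vertices. Write each cluster's design as a mixture of these and collect terms. This gives (S1) for $P_N$, with $Q_{nr}$ a weighted average of the laws of the $W_{[g]}$. Take $Q_{nr}=m^{\otimes n}$ if $\omega_{nr}=0$.

The moment bound makes the laws $m$ tight as $N$ varies, and hence also the laws $Q_{nr}$ for each $(n,r)$. A diagonal argument gives a subsequence along which $m$ and all $\omega_{nr}$ and $Q_{nr}$ converge, and (S1) passes to the limit.

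The claims on $\omega_n$ follow from Fatou's lemma and the bound $\sum_{n>L}nG_n/N\le L^{-1}\sum_gn_g^2/N$. The law $\mu_t$ converges because it is the marginal at any position in $\mathcal A_t$. The remaining claims follow from Assumption 4 and uniform integrability. ∎

A consequence of (S1) is
$$
\sum_{z\in\{0,1\}^n}p(z)(\bar z-e)=0\qquad\text{for every }n. \tag{S2}
$$

Call a variable $S$ with $\|S\|_P<\infty$ *balanced* if there are $s_t\in L_0^2(\mu_t)$ such that $\mathbb E_z(S\mid O_j)=s_{z_j}(O_j)$ at every position with $p(z)>0$. We allow $S$ to depend on unobserved variables.

**Lemma S2.** (i) If $S$ is balanced, then $\{\sum_t\mu_t(s_t\psi_t)\}^2\le V^*\|S\|_P^2$. If $f$ is admissible and $\varphi_f$ is balanced, then $V^*=\|\varphi_f\|_P^2$.

(ii) There is a balanced $\varphi^*\in L^2(P)$ with $\|\varphi^*\|_P^2=\sum_t\mu_t(s_t\psi_t)=V^*$.

(iii) The infimum defining $V^*$ is unchanged if only finitely many $f_{zj}$ may be nonzero and each must lie in the span of $\mathcal B$.

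*Proof.* (i) For balanced $S$ and admissible $f$, (5) gives
$$
\sum_zp(z)\mathbb E_z(S\varphi_f)=\sum_{(z,j)}p(z)\mu_{z_j}(s_{z_j}f_{zj})=\sum_t\mu_t(s_t\psi_t). \tag{S3}
$$
Both claims follow from the Cauchy–Schwarz inequality.

(ii) The admissible $\varphi_f$ form an affine subset of $L^2(P)$, since $\sum_nn^2\omega_n<\infty$. It is nonempty because $f_{zj}=\psi_{z_j}/e_{z_j}$ is admissible. Let $\varphi^*$ be the element of least norm in its closure. Then $\|\varphi^*\|_P^2=V^*$ and $\mathbb E_z(\varphi^*)=0$.

Take $(z,j),(z',j')\in\mathcal A_t$ and $b\in L_0^2(\mu_t)$. Adding $b/p(z)$ to $f_{zj}$ and subtracting $b/p(z')$ from $f_{z'j'}$ preserves (5). Orthogonality of $\varphi^*$ to this direction gives
$$
\mathbb E_z\{\varphi^*b(O_j)\}=\mathbb E_{z'}\{\varphi^*b(O_{j'})\}.
$$
So $\varphi^*$ is balanced. Now let $\varphi_f\to\varphi^*$ in (S3).

(iii) Fix one *anchor* position in each $\mathcal A_t$. After any change to the other functions, restore (5) by solving for the functions at the anchors. Setting $f_{zj}=0$ for $n>L$ then changes $\varphi_f$ by a norm that tends to zero as $L\to\infty$, because $\sum_nn^2\omega_n<\infty$.

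The span of $\mathcal B$ contains the constants and $\psi_t$. It is dense in $L^2(\mu_t)$ by continuity and uniqueness of Fourier transforms. Approximate the finitely many remaining non-anchor functions by centered elements of this span, and solve for the anchors again. ∎

The next lemma realizes perturbations of the observed law by signed measures on potential outcomes. Signed extensions of compatible marginals appear in, for example, Abramsky and Brandenburger (2011). Here they must respect $\mathcal W$, and we pair them with a perturbation of the design so that only one pattern is affected.

**Lemma S3.** (i) Let $\dot\mu_0,\dot\mu_1$ be finite signed measures on $\mathcal O$ of mass zero. There is a finite signed measure $\dot m$ on $\mathcal W$ whose two component marginals are $\dot\mu_0$ and $\dot\mu_1$.

(ii) Let $z\in\{0,1\}^n$, and let $E$ be a finite signed measure on $\mathcal O^n$ with zero marginals. There are a finite signed measure $\Lambda$ on $\mathcal W^n$ with zero marginals, and a function $u$ with $\sum_{z'}u(z')=0$ and $\sum_{z'}u(z')z'=0$, such that $\operatorname{obs}(u,\Lambda)$ equals $E$ at $z$ and vanishes at all other patterns.

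If the inputs are supported on $|y|\le B$, so are the outputs.

*Proof.* Let $o_t^*=(t,0)$, and let $[o_0,o_1]$ denote a point mass. For $o=(d,y)$, define signed measures on $\mathcal W$ by
$$
\mathcal K_1(o)=\begin{cases}[o_0^*,o],&d=1,\\ [o,o]-[o,o_1^*]+[o_0^*,o_1^*],&d=0,\end{cases}
\qquad
\mathcal K_0(o)=\begin{cases}[o,o_1^*],&d=0,\\ [o,o]-[o_0^*,o]+[o_0^*,o_1^*],&d=1.\end{cases}
$$
Component $t$ of $\mathcal K_t(o)$ is the point mass at $o$. Component $1-t$ is the point mass at $o_{1-t}^*$, which does not depend on $o$. Thus $\dot m=\sum_t\int\mathcal K_t(o)\,\dot\mu_t(do)$ proves (i).

For (ii), the case $n=1$ is trivial because $E=0$. For $n\ge2$, let
$$
\Lambda=\int\bigotimes_j\mathcal K_{z_j}(o_j)\,E(do).
$$
Its marginals vanish because those of $E$ do. The measure $\Lambda^{z'}$ is the joint marginal of $E$ on the coordinates where $z'$ agrees with $z$, times point masses on the other coordinates. So $\Lambda^z=E$, and $\Lambda^{z'}=0$ when $z'$ agrees with $z$ in at most one coordinate.

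Let $z^{(0)}$ disagree with $z$ everywhere, and let $z^{(j)}$ agree with $z$ only at coordinate $j$. Put
$$
u=1_z-\sum_{j=1}^n1_{z^{(j)}}+(n-1)1_{z^{(0)}}.
$$
Its values sum to zero. Also $\sum_{z'}u(z')z'=0$, because $z-z^{(0)}=\sum_j(z^{(j)}-z^{(0)})$. Finally $u(z)=1$, and $\Lambda^{z'}=0$ at every other point of the support of $u$. ∎

We use the Hájek–Le Cam local asymptotic minimax theorem in the following form.

**Lemma S4** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let $\mathbb P_{N,\theta}$ be laws indexed by real $\theta$ near zero. Suppose that, under $\mathbb P_{N,0}$ and for each real $x$,
$$
\log\frac{d\mathbb P_{N,x/\sqrt N}}{d\mathbb P_{N,0}}=x\Xi_N-\frac{x^2\mathcal J}2+o_{\mathbb P}(1),\qquad\Xi_N\rightsquigarrow\mathcal N(0,\mathcal J),\quad\mathcal J>0 .
$$
If $\tau(\theta)$ is differentiable at zero, then for every estimator sequence and every loss,
$$
\sup_{H\subset\mathbb R\text{ finite}}\liminf_N\max_{x\in H}\mathbb E_{N,x/\sqrt N}\,\ell[\sqrt N\{\tilde\tau-\tau(x/\sqrt N)\}]\ge\mathbb E\,\ell\{\tau'(0)\mathcal J^{-1/2}\xi\}.
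$$

## S3 Proofs of the results in Section 3

### S3.1 Proof of Proposition 1

Constants $C$ do not depend on $N$, $g$ or $k$. Note that $N^{-1/2}\le\zeta_N$ and $N^{-2}\sum_gn_g^4\le C\zeta_N^2$. Put $\Delta_N=(K/\lambda)^{3/2}\zeta_N$, and take $N$ large enough that $\lambda\le1$.

**Population quantities.** Let $\bar b_k=\mu_{t_k}(b_k)$ and $\bar w_k=(Ne_{t_k})^{-1}\sum_i\mathbb E(1_{\{Z_i=t_k\}}w_{ki})$. Define $X_g$ as $\hat X_g$ with $(\bar w_k,\bar b_k)$ in place of $(\hat w_k,\hat b_k)$, and let $H_g=(R_g,X_g^\top)^\top$.

Given $Z_{[g]}$, each $O_i$ in the cluster has law $\mu_{Z_i}$. Hence the $H_g$ are independent with mean zero. By Minkowski's inequality, each coordinate of $H_g$ has fourth moment at most $Cn_g^4$. The matrix $\Omega=N^{-1}\sum_g\mathbb E(H_gH_g^\top)$ therefore has trace $O(K)$. Define
$$
v(\gamma)=N^{-1}\sum_g\mathbb E(R_g-\gamma^\top X_g)^2,\qquad\gamma_N=\arg\min_\gamma\{v(\gamma)+\lambda\|\gamma\|^2\},\qquad V_{{\rm aug},N}=v(\gamma_N).
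$$
Then
$$
V_{{\rm aug},N}+\lambda\|\gamma_N\|^2\le v(\gamma)+\lambda\|\gamma\|^2\qquad\text{for all }\gamma. \tag{S4}
$$
Taking $\gamma=0$ gives $V_{{\rm aug},N}\le V_{{\rm 2sls},N}\le C$ and $\|\gamma_N\|\le C\lambda^{-1/2}$. By the definition of $\bar w_k$, each $R_g-\gamma^\top X_g$ equals $\varphi_f$ for a family $f$ admissible at $P_N$. Thus $V_{{\rm aug},N}\ge V^*(P_N)$.

**Effect of estimated centering.** Let $N_t$ count the units with $Z_i=t$. Sample averages of unit-level variables with bounded second moments have variance at most $CN^{-2}\sum_gn_g^2=O(1/N)$. Hence $N_t/N\to e_t$ in probability, $S_{ZD}=\sigma_Z^2\pi_{\rm c}+O_{\mathbb P}(N^{-1/2})$, and
$$
\|\hat w-\bar w\|^2+\|\hat b-\bar b\|^2=O_{\mathbb P}(K/N).
$$
The identity $\hat\tau_{\rm 2sls}-\tau_{\rm c}=(NS_{ZD})^{-1}\sum_i(Z_i-\bar Z)A_i$ gives
$$
\sqrt N(\hat\tau_{\rm 2sls}-\tau_{\rm c})=N^{-1/2}\sum_gR_g+o_{\mathbb P}(1). \tag{S5}
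$$
Since $\sum_g(\hat X_{gk}-X_{gk})=-N_{t_k}(\hat w_k-\bar w_k)(\hat b_k-\bar b_k)$, we also have
$$
\Big\|N^{-1/2}\sum_g(\hat X_g-X_g)\Big\|=O_{\mathbb P}(K/\sqrt N). \tag{S6}
$$

Let $B_g=\sum_{i\in\mathcal I_g}(1+|Y_i|)$, so that $N^{-1}\sum_gB_g^2=O_{\mathbb P}(1)$. Uniformly in $g$,
$$
|\hat R_g-R_g|\le O_{\mathbb P}(N^{-1/2})B_g,\qquad|\hat X_{gk}-X_{gk}|\le C(|\hat w_k-\bar w_k|+|\hat b_k-\bar b_k|)B_g .
$$
So $\hat H_g=(\hat R_g,\hat X_g^\top)^\top$ satisfies $N^{-1}\sum_g\|\hat H_g-H_g\|^2=O_{\mathbb P}(K/N)$. Each entry of $N^{-1}\sum_gH_gH_g^\top$ has variance at most $C\zeta_N^2$. With $\hat\Omega=N^{-1}\sum_g\hat H_g\hat H_g^\top$, the Cauchy–Schwarz inequality now gives, in Frobenius norm,
$$
\|\hat\Omega-\Omega\|=O_{\mathbb P}(K\zeta_N). \tag{S7}
$$

**Part (i).** In block notation, the two normal equations yield
$$
\hat\gamma-\gamma_N=(\hat\Omega_{XX}+\lambda I)^{-1}\{\hat\Omega_{XR}-\Omega_{XR}-(\hat\Omega_{XX}-\Omega_{XX})\gamma_N\}.
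$$
Thus $\sqrt K\|\hat\gamma-\gamma_N\|=O_{\mathbb P}(\Delta_N)$ and $\|\hat\gamma\|=O_{\mathbb P}(\lambda^{-1/2})$. Combining these with (S5), (S6) and $\|N^{-1/2}\sum_gX_g\|=O_{\mathbb P}(\sqrt K)$ gives
$$
\sqrt N(\hat\tau_{\rm aug}-\tau_{\rm c})=N^{-1/2}\sum_g(R_g-\gamma_N^\top X_g)+o_{\mathbb P}(1).
$$
The leading term has variance $V_{{\rm aug},N}$. The fourth moments of its summands add up to at most
$$
C(1+\|\gamma_N\|_1)^4\zeta_N^2\le C(K/\lambda)^2\zeta_N^2\to0 .
$$
The normal limit follows from Lyapunov's theorem if $V>0$, and from Chebyshev's inequality if $V=0$.

For the standard error, (S7) gives $|N\widehat{\rm se}_{\rm aug}^2-v(\hat\gamma)|=O_{\mathbb P}(K\zeta_N/\lambda)$. In addition,
$$
|v(\hat\gamma)^{1/2}-v(\gamma_N)^{1/2}|\le(\operatorname{tr}\Omega)^{1/2}\|\hat\gamma-\gamma_N\|=O_{\mathbb P}(\Delta_N).
$$
Both errors vanish by (4).

**Part (ii).** The comparison with 2SLS was shown after (S4). For the weight $w=\bar z$, the centering constants in arms 0 and 1 are $\bar w^{(0)}=\kappa_Ne$ and $\bar w^{(1)}=1-\kappa_N(1-e)$. Hence $t-\bar w^{(t)}=\kappa_N(t-e)$, and
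$$
R_g^{\rm fe}=R_g-\frac1{\kappa_N\sigma_Z^2\pi_{\rm c}}\sum_{i\in\mathcal I_g}(\bar Z_g-\bar w^{(Z_i)})A_i .
$$
In arm $t$, $A_i=\{Y_i-\mu_t(y)\}-\tau_{\rm c}\{D_i-\mu_t(d)\}$. So $R_g^{\rm fe}=R_g-\gamma^\top X_g$ for a bounded $\gamma$ supported on the first four coordinates. Apply (S4). ∎

### S3.2 Proof of Theorem 1(i)

We may assume $V^*>0$. We give each cluster a random, unobserved type. Conditional on the types, the data will come from a population. Averaged over the types, they will follow a regular one-parameter model whose information bound is nearly $V^*$. The device of perturbing the assignment and outcome laws by a shared random sign is used in a different setting by Robins et al. (2009).

**Step 1: a direction with bounded outcomes.** Take $\varphi^*$ and $s_t$ from Lemma S2(ii). Put $\dot P=\varphi^*P$ and $\dot\mu_t=s_t\mu_t$. The $j$th marginal of $\dot P(z,\cdot)$ is $p(z)\dot\mu_{z_j}$. The derivative of (2) in the direction $(\dot\mu_0,\dot\mu_1)$ is $\sum_t\dot\mu_t(\psi_t)=V^*$.

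Clip every outcome to $[-B,B]$. This map preserves $\mathcal W$. Replace $P$, $\dot P$, $\mu_t$, $\dot\mu_t$, $m$ and $Q_{nr}$ by their images, keeping the same symbols. The representation (S1) and the marginal identities persist. With $C_0=\max_t\mu_t(s_t^2)$ computed before clipping, Jensen's inequality gives
$$
\|d\dot P/dP\|_P^2\le V^*,\qquad\mu_t\{(d\dot\mu_t/d\mu_t)^2\}\le C_0 . \tag{S8}
$$
Clipping does not increase fourth moments. As $B\to\infty$, the clipped $P$ tends to the original in total variation. By dominated convergence, the derivative $\dot\tau_B$ of (2) for the clipped measures tends to $V^*$. Fix $B$ so large that the distance is below $\varepsilon/2$ and $\dot\tau_B>0$.

**Step 2: the types.** Let $\dot m$ be given by Lemma S3(i), and put
$$
\dot Q_n=\sum_{j=1}^nm^{\otimes(j-1)}\otimes\dot m\otimes m^{\otimes(n-j)} .
$$
All its marginals equal $\dot m$. Let $q_n^0$ be the law of $n$ i.i.d. Bernoulli$(e)$ variables. Put $\Pi_n^0=\operatorname{obs}(q_n^0,m^{\otimes n})$ and $\dot\Pi_n^0=\operatorname{obs}(q_n^0,\dot Q_n)$. The density $d\dot\Pi_n^0/d\Pi_n^0$ is a sum of $n$ independent centered terms, so its second moment is at most $C_0n$.

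Fix $\delta\in(0,1)$ and $L$. Let $\mathcal S=\{n\le L:\omega_n>0\}$ and $t_L=\sum_{n>L}n\omega_n$. For $n\in\mathcal S$, let $\Pi_n$ and $\dot\Pi_n$ be the restrictions of $P/\omega_n$ and $\dot P/\omega_n$ to patterns of length $n$. For each such pattern, the signed measure
$$
E_z=(1-\delta)\{\dot P(z,\cdot)-p(z)\dot Q_n^z\}/\omega_n
$$
has zero marginals. Let $(u_z,\Lambda_z)$ be given by Lemma S3(ii). Choose $a>0$ so small that all $q_n^0\pm au_z$ are nonnegative. They are then designs with all means $e$.

A cluster of size $n\in\mathcal S$ draws its type $\iota$ independently according to the following table.

| Type $\iota$ | Probability | Design $q_\iota$ | Base law $Q_\iota$ | Direction $\dot Q_\iota$ |
|---|---|---|---|---|
| $r$ | $(1-\delta)\omega_{nr}/\omega_n$ | $q_{nr}$ | $Q_{nr}$ | $\dot Q_n$ |
| $(z,\pm)$ | $\delta2^{-n-1}$ | $q_n^0\pm au_z$ | $m^{\otimes n}$ | $\dot Q_n\pm2^n(a\delta)^{-1}\Lambda_z$ |

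Every base law has marginals $m$, and every direction has marginals $\dot m$. The average of $\operatorname{obs}(q_\iota,Q_\iota)$ over types is $(1-\delta)\Pi_n+\delta\Pi_n^0$.

In the average of $\operatorname{obs}(q_\iota,\dot Q_\iota)$, the terms with one sign cancel. The terms with two signs sum to $\sum_z\operatorname{obs}(u_z,\Lambda_z)$. At pattern $z$, this average is therefore
$$
\{(1-\delta)p(z)/\omega_n+\delta q_n^0(z)\}\dot Q_n^z+E_z=\{(1-\delta)\dot\Pi_n+\delta\dot\Pi_n^0\}(z,\cdot). \tag{S9}
$$

**Step 3: positivity.** For $n\in\mathcal S$, let $\Gamma_n'=\sum_\iota|\dot Q_\iota|$, summed over the types of size $n$, and let $\Gamma_{nj}'$ be its $j$th marginal. Let
$$
\chi=m+|\dot m|+\sum_{n\in\mathcal S}\sum_j\Gamma_{nj}',
$$
and let $M$ be its total mass. For fixed $n$, the measures $\chi-\Gamma_{nj}'$ are nonnegative and have a common mass $d_n\ge1$. Hence
$$
\Gamma_n=M^{-1}\Big\{\Gamma_n'+d_n^{1-n}\bigotimes_j(\chi-\Gamma_{nj}')\Big\}
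$$
is a probability law with all marginals $\chi/M$, and $M\Gamma_n\ge|\dot Q_\iota|$ for each type of size $n$.

Fix $\eta\in(0,1)$. For $|\theta|\le\eta/M$, give a cluster of type $\iota$ the design $q_\iota$ and, independently, the potential-outcome law
$$
(1-\eta)Q_\iota+\eta\Gamma_n+\theta\dot Q_\iota .
$$
This is a probability law on $\mathcal W^n$, and all its marginals equal
$$
m_\theta=(1-\eta)m+\eta\chi/M+\theta\dot m .
$$
Give each cluster of size $n\notin\mathcal S$ the design $q_n^0$ and the law $m_\theta^{\otimes n}$.

Conditional on the types, Assumptions 1–3 hold. Relevance follows from $m_\theta\ge(1-\eta)m$. The LATE $\tau(\theta)$ is determined by $m_\theta$, so it does not depend on the types. It is differentiable, and $\tau'(0)\to\dot\tau_B$ as $\eta\to0$.

**Step 4: the averaged experiment.** By (S9), after averaging over types, a cluster of size $n\in\mathcal S$ has observed law
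$$
\Pi_{n,\theta}=\Pi_{n,0}+\theta\{(1-\delta)\dot\Pi_n+\delta\dot\Pi_n^0\},\qquad\text{where}\quad\Pi_{n,0}\ge(1-\eta)\{(1-\delta)\Pi_n+\delta\Pi_n^0\}.
$$
This measure is nonnegative at $\theta=\pm\eta/M$. It therefore has density $1+\theta S_n$ with respect to $\Pi_{n,0}$, where $S_n$ is centered and $|S_n|\le M/\eta$. The function $(x,y)\mapsto x^2/y$ is jointly convex and decreasing in $y>0$, so
$$
\int S_n^2\,d\Pi_{n,0}\le\frac1{1-\eta}\Big\{(1-\delta)\int\Big(\frac{d\dot\Pi_n}{d\Pi_n}\Big)^2d\Pi_n+\delta C_0n\Big\}.
$$
The units in the remaining clusters are i.i.d., and their share of $N$ tends to $t_L$. Each also has a density affine in $\theta$ with a bounded score, and has information at most $C_0/(1-\eta)$.

The data thus consist of finitely many independent i.i.d. samples with bounded scores. A second-order expansion of the log likelihood gives the condition of Lemma S4. By (S8),
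$$
\mathcal J\le\frac{V^*+C_0\delta+C_0t_L}{1-\eta}. \tag{S10}
$$
Also $\mathcal J>0$, because $\dot\tau_B>0$ implies $(\dot\mu_0,\dot\mu_1)\ne0$, so none of these scores vanishes.

**Step 5: returning to populations.** There are finitely many types, and their law does not depend on $\theta$. Let $\theta=x/\sqrt N$ with $x$ fixed. By the law of large numbers for the type counts, the pooled law given the types is within
$$
2\delta+2\eta+2t_L+o_{\mathbb P}(1)
$$
of the clipped $P$. Its fourth moment exceeds the original one by at most $\eta B^4+o(1)$. For small $\delta$, $\eta$ and $t_L$, the conditional population therefore lies in $\mathcal P_N(\varepsilon)$ with probability tending to one.

Since $\ell$ is bounded, the risk at $\theta=x/\sqrt N$ in the averaged experiment is at most $\mathcal R_N(\tilde\tau,\varepsilon)+o(1)$. Lemma S4 gives
$$
\liminf_N\mathcal R_N(\tilde\tau,\varepsilon)\ge\mathbb E\,\ell\{\tau'(0)\mathcal J^{-1/2}\xi\}.
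$$
Apply (S10), and let $\eta\to0$, $\delta\to0$, $L\to\infty$ and $B\to\infty$, in this order. The resulting lower bound tends to $\mathbb E\,\ell(\sqrt{V^*}\,\xi)$. ∎

### S3.3 Proof of Theorem 1(ii)

Let $f$ be admissible at $P$ and of the form in Lemma S2(iii). Let $\mathcal F$ be a finite set of positions with $p(z)>0$ that contains its support and both anchors.

For large $N$, define a family $f^N$ admissible at $P_N$ as follows. Recenter each non-anchor function under the $N$th population. Then solve (5) for the anchors, using the masses $p_N(z)$ and the functions $\psi_t$ of that population. By Lemma S1, the coefficients of $f^N$ on a fixed finite subset of $\mathcal B$ converge to those of $f$. The functions $\varphi_{f^N}^2$ are continuous with at most quadratic growth. Weak convergence and the fourth-moment bound therefore give
$$
\|\varphi_{f^N}\|_{P_N}^2\to\|\varphi_f\|_P^2 .
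$$

Since $R_g=\sum_{i\in\mathcal I_g}\psi_{Z_i}(O_i)/e_{Z_i}$, equation (5) yields
$$
\varphi_{f^N}(Z_{[g]},O_{[g]})=R_g+\sum_{(z,j)\in\mathcal F}\ \sum_{i\in\mathcal I_g:\,Z_i=z_j}\Big\{1_{\{i\text{ occupies }(z,j)\}}-\frac{p_N(z)}{e_{z_j}}\Big\}f^N_{zj}(O_i).
$$
The ratio $p_N(z)/e_{z_j}$ is the centering constant $\bar w_k$ for the weight $1_{(z,j)}$. The dictionary is complete and $K\to\infty$, so the right side eventually equals $R_g-\gamma^\top X_g$ for a bounded $\gamma$. By (S4), $\limsup V_{{\rm aug},N}\le\|\varphi_f\|_P^2$. Taking the infimum over $f$ gives $\limsup V_{{\rm aug},N}\le V^*$.

For the risk, part (i) gives one inequality. Suppose the other fails. Then there are $\varepsilon_k\to0$, $N_k\to\infty$ and populations in $\mathcal P_{N_k}(\varepsilon_k)$ whose risks exceed $\mathbb E\,\ell(\sqrt{V^*}\,\xi)$ by a fixed amount. Their pooled laws converge to $P$, and hence so do their complier proportions. Assumption 4 therefore holds along this sequence.

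By Proposition 1 and the bound just proved, $\sqrt N(\hat\tau_{\rm aug}-\tau_{\rm c})\rightsquigarrow\mathcal N(0,V)$ along a further subsequence, for some $V\le V^*$. The risks then converge to $\mathbb E\,\ell(\sqrt V\xi)\le\mathbb E\,\ell(\sqrt{V^*}\,\xi)$, a contradiction. ∎

## S4 Proofs of the results in Section 4

### S4.1 Proof of Theorem 2

**Part (i).** Let $\Sigma_x=(1-x)I+xJ$, so that the vector of residuals has covariance $\sigma^2\Sigma_\rho$ at every pattern. Write $z-e$ for the vector with entries $z_j-e$. For $0\le x<1$, define $\beta(z,x)=\sigma_Z^{-2}h(x)\Sigma_x^{-1}(z-e)$. Its entries are
$$
\beta_j(z,x)=\frac{h(x)}{\sigma_Z^2}\Big\{\frac{z_j-\bar z}{1-x}+\frac{\bar z-e}{1+(n-1)x}\Big\}.
$$
We have $h(x)/(1-x)\le1/\kappa$, with limit $1/\kappa$ as $x\uparrow1$. So these entries are uniformly bounded and extend continuously to $x=1$.

The definition of $h$ gives $\sum_zp(z)(z-e)^\top\Sigma_x^{-1}(z-e)=\sigma_Z^2/h(x)$. Also, (S2) gives $\sum_zp(z)\sum_j\beta_j(z,x)=0$. Therefore, for all $x\in[0,1]$,
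$$
\sum_{(z,j)\in\mathcal A_t}p(z)\beta_j(z,x)=2t-1,\qquad\sum_zp(z)\beta(z,x)^\top\Sigma_x\beta(z,x)=\frac{h(x)}{\sigma_Z^2}. \tag{S11}
$$
The family $f_{zj}=\beta_j(z,\rho)A/\pi_{\rm c}$ is thus admissible, and it shows that $V^*\le V_0h(\rho)$.

For $x<1$, the Cauchy–Schwarz inequality shows that $h(x)/\sigma_Z^2$ is the minimum of $\sum_zp(z)b(z)^\top\Sigma_xb(z)$ over vectors $b(z)$ with uniformly bounded entries and $\sum_zp(z)(z-e)^\top b(z)=1$. As a minimum of affine functions, $h$ is concave.

The function $h$ is also analytic on $(0,1)$ and continuous on $[0,1]$, with $h(0)=1$ and $h(1)=0$. If it were affine on some interval, it would equal $1-x$ everywhere. This contradicts $h'(1)=-1/\kappa$. So $h$ is strictly concave.

Differentiation gives $h'(0)=c-1$. The two tangents are therefore $1+(c-1)x$ and $(1-x)/\kappa$. Inserting the covariance $\sigma^2\Sigma_\rho$ into (3) gives the stated variances. Strict concavity gives the comparison with $h(\rho)$.

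**Part (ii).** Define $f_{zj}=\beta_j(z,T)A/\pi_{\rm c}$ by the spectral calculus. It is admissible by (S11). For functions $b,b'$ of the residual, $\mathbb E\{b(A_j)b'(A_k)\}$ is the inner product of $b$ with $b'$ if $j=k$, and with $Tb'$ if $j\ne k$. Hence
$$
\|\varphi_f\|_P^2=\frac{\sigma^2}{\pi_{\rm c}^2}\int\sum_zp(z)\beta(z,x)^\top\Sigma_x\beta(z,x)\,\nu(dx)=V_0\int h\,d\nu .
$$

Suppose that $U_1$ and $A_2$ are independent given $A_1$. The observation $O_j(t)$ is a function of $(U_j,A_j)$ and determines $A_j$. So $\mathbb E_z\{b(A_k)\mid O_j\}=(Tb)(A_j)$ for $k\ne j$. Since $\Sigma_x\beta(z,x)=\sigma_Z^{-2}h(x)(z-e)$,
$$
\mathbb E_z(\varphi_f\mid O_j)=f_{zj}+\sum_{k\ne j}Tf_{zk}=\frac{(z_j-e)\,h(T)A}{\sigma_Z^2\pi_{\rm c}} .
$$
This depends on the position only through its arm. Thus $\varphi_f$ is balanced, and Lemma S2(i) gives equality.

Finally, strict concavity gives $\int h\,d\nu<h(\rho)$ unless $\nu$ is the point mass at $\rho$, that is, unless $TA=\rho A$.

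**Part (iii).** The upper bound is in part (i). The lower bound is the inequality in (6), proved independently below, with $v_0=v_1=\sigma_\epsilon^2$ and $\sigma_\Delta^2=0$.

For attainment, let $A_i=\alpha_g+\epsilon_i$ for $i\in\mathcal I_g$, with independent centered components of the given variances. Let the compliance types be i.i.d. and independent of these components. If the components are Gaussian, then $TA=\rho A$, and part (ii) gives the upper endpoint.

For the lower endpoint, let $\alpha_g$ and $\epsilon_i$ have two-point laws with different gaps, or let $\alpha_g=0$ if $\sigma_\alpha^2=0$. Then $A_i$ determines both components, so we may regard them as functions $\alpha$ and $\epsilon$ on $\mathcal O$. The family
$$
f_{zj}=\frac{(z_j-e)\epsilon+(z_j-\bar z)\alpha/\kappa}{\sigma_Z^2\pi_{\rm c}}
$$
is admissible, by (S11) at $x=0$ and $x=1$. The terms in $\alpha$ cancel within each cluster. Hence $\|\varphi_f\|_P^2=\sigma_\epsilon^2/(\sigma_Z^2\pi_{\rm c}^2)=\kappa V_{\rm 2sfe}$. ∎

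### S4.2 Proof of Theorem 3

**The two variances.** At pattern $z$, the variable $\pi_{\rm c}R_g$ has expected conditional variance $n\{\bar zv_1/e_1^2+(1-\bar z)v_0/e_0^2\}$ given $F$. Its conditional mean is
$$
n\Big\{a_1-a_0+\frac{(\bar z-e)(e_0a_1+e_1a_0)}{\sigma_Z^2}\Big\}.
$$
Sum the second moments with weights $p(z)$. The cross term vanishes by (S2), which gives the first line of (6).

Likewise, $\kappa\sigma_Z^2\pi_{\rm c}R_g^{\rm fe}$ has expected conditional variance $n\{\bar z(1-\bar z)^2v_1+\bar z^2(1-\bar z)v_0\}$ and conditional mean $n\bar z(1-\bar z)(a_1-a_0)$. This gives the second line.

**The lower bound.** Let
$$
S=\sum_j\frac{(z_j-e)\{A_j(z_j)-a_{z_j}\}}{\sigma_Z^2}+\bar n(a_1-a_0).
$$
Given $(F,W_j)$, the summands for units other than $j$ have mean zero. So $S$ is balanced, with
$$
s_t=\mathbb E\Big[\frac{(t-e)\{A_1(t)-a_t\}}{\sigma_Z^2}+\bar n(a_1-a_0)\ \Big|\ O_1(t)\Big].
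$$
Using $\sum_zp(z)=1/\bar n$, we obtain
$$
\|S\|_P^2=\pi_{\rm c}\sum_t\mu_t(s_t\psi_t)=v_1/e_1+v_0/e_0+\bar n\sigma_\Delta^2 .
$$
Lemma S2(i) gives the third line of (6). Comparing it term by term with the second line yields $V_{\rm 2sfe}\le\max(k_0,k_1,k_\Delta)V^*$.

**Sharpness.** Let all units be compliers. First let the $Y_i(t)$ be i.i.d. random signs, with $Y_i(1-t)=0$. Then the lower bound in (6) equals $V_{\rm 2sls}$. So $V^*=1/e_t$ and $V_{\rm 2sfe}/V^*=k_t$.

Next let $Y_i(1)=-Y_i(0)=\alpha_g$, a random sign shared by the cluster. Then $v_0=v_1=0$ and $\sigma_\Delta^2=4$. Each observation determines the sign $\alpha$, and $\psi_t=\alpha$ in both arms. By (S2), the family
$$
f_{zj}=\Big\{\frac{2\bar n}n+\frac{(1-2e)(z_j-\bar z)}{\kappa\sigma_Z^2}\Big\}\alpha
$$
satisfies (5). It has $\varphi_f=2\bar n\alpha$ and $\|\varphi_f\|_P^2=4\bar n$, which equals the lower bound. Hence $V_{\rm 2sfe}/V^*=k_\Delta$.

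Finally, take the Gaussian linear model with $\sigma_\alpha^2=1$, and let $\sigma_\epsilon^2\to0$. Then $0<V^*\le V_{\rm 2sfe}\to0$. Meanwhile $V_{\rm 2sls}\ge c/\sigma_Z^2$, and $c>0$ because $\kappa<1$. So $V_{\rm 2sls}/V^*$ is unbounded. ∎
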